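# Sparse Linear Regression with Heavy Tails and Outliers: Tractable Estimators Must Pay for the Restricted Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the error bounds of Sasai and Fujisawa for heavy-tailed and contaminated sparse regression can be improved. Let $K$ be the kurtosis constant, $\sigma$ the noise level, $\varepsilon$ the proportion of outliers and $\kappa$ the restricted eigenvalue. For a known covariance whose sparse eigenvalues are bounded below, the minimax error caused by outliers is of order $K^5\sigma\varepsilon^{3/4}$. Under the randomized exponential time hypothesis, the best polynomial-time error is of order $K^5\sigma\varepsilon^{3/4}/\kappa$, and no polynomial number of samples closes the gap. Without outliers, the factor $K^4$ is unavoidable for all estimators, and the factor $1/\kappa$ for tractable ones.

## 1 Introduction

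Error bounds for tractable sparse estimators usually contain the restricted eigenvalue of the covariance, whereas exhaustive search needs only a sparse eigenvalue. We study whether this difference is real for heavy-tailed and contaminated data. Consider

$$y_i=\mathbf x_i^\top\beta^*+\xi_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the pairs $(\mathbf x_i,\xi_i)$ are i.i.d. and $\beta^*\in\mathbb R^d$ has at most $s$ non-zero elements. In the contaminated model, an adversary inspects the sample and replaces $o\le\varepsilon n$ of the pairs $(\mathbf x_i,y_i)$.

**Definition 1.1.** A centered random vector $\mathbf x$ with covariance $\Sigma$ has *finite kurtosis with constant $K$* if $\mathbb E\langle \mathbf x,v\rangle^4\le K^4\|\Sigma^{1/2}v\|_2^4$ for all $v$.

**Definition 1.2.** The matrix $\Sigma$ satisfies $\mathrm{RE}(s,c,\kappa)$ if $\|\Sigma^{1/2}v\|_2\ge\kappa\|v_J\|_2$ whenever $|J|\le s$ and $\|v_{J^c}\|_1\le c\|v_J\|_1$. We write $\kappa_{(j)}$ for the minimum of $\|\Sigma^{1/2}v\|_2$ over $js$-sparse unit vectors, and $\kappa_l=\kappa_{(1)}$.

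Sasai and Fujisawa [1] assume finite kurtosis and only a first moment $\mathbb E|\xi_i|\le\sigma$. For a tractable estimator and large $n$, they state the bound

$$\|\hat\beta-\beta^*\|_2\lesssim K^4(1+\sigma)\left(\frac1{\kappa\kappa_l}\sqrt{\frac{s\log(d/\delta)}n}+\frac{\|\Sigma^{1/2}\|_{\rm op}}{\kappa_l^2}\sqrt{\frac on}\right) \tag{1.2}$$

with failure probability of order $\delta$. They ask whether a tractable estimator can have the optimal outlier term. Notably, the outlier term of (1.2) does not contain $\kappa$.

We show that the statistically optimal outlier term is indeed free of $\kappa$. Under a standard worst-case hypothesis, however, every tractable estimator loses a factor $1/\kappa$. The answer to the question of [1] is therefore negative once the dependence on the design is counted.

Section 2 treats data without outliers. Section 3 contains the main lower bound and an estimator that matches it. All proofs are in the appendix.

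## 2 Setting, result and related work

This section concerns $o=0$. Roughly, we show that neither the power of $K$ nor the power of $1/\kappa$ in the first term of (1.2) can be lowered.

### 2.1 Setting

Let $\psi(t)=\max\{-\lambda,\min\{t,\lambda\}\}$, and let $H(t)=\int_0^t\psi$ be the Huber loss. Our $\lambda$ is the quantity $\lambda_o\sqrt n$ of [1]. Throughout,

$$K\ge2,\qquad 18K^4\sigma\le\lambda\le36K^4\sigma,\qquad 0<\kappa\le1/2 .$$

This covers the choice $\lambda=18K^4(\sigma+1)$ of [1] when $\sigma\ge1$. The distributional assumption is that of [1].

**Assumption 2.1.**

1. $\mathbf x_i$ is centered, has covariance $\Sigma$, and has finite kurtosis with constant $K$.
2. $\mathbb E|\xi_i|\le\sigma$.
3. $\mathbb E\,\psi(\xi_i)\mathbf x_i=0$.

Our lower bounds hold even for the following favorable designs. Fix any $\gamma\in(0,1)$ and any integer $M\ge2$.

**Assumption 2.2.** We have $s\le d^\gamma$, $\max_j\Sigma_{jj}\le1$, $\kappa^2I\preceq\Sigma\preceq d^\gamma I$, and $\kappa_{(j)}^2\ge1/(j+2)$ for $j=1,\dots,M$.

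In particular, $\mathrm{RE}(s,c,\kappa)$ holds for every $c$, and $\kappa_l\ge\kappa_{(2)}\ge1/2$.

The parameters $\kappa,K,\sigma,\lambda,\varepsilon,n$ may be constants or any functions of $d$ computable in time $\mathrm{poly}(d)$, with $n\le\mathrm{poly}(d)$. An estimator receives the data, these parameters, $s$ and $\Sigma^{1/2}$. It is *tractable* if it is a randomized polynomial-time algorithm reading the data to polynomially many bits. Its output need not be sparse. It *attains error $r$* if, for all large $d$ and all models satisfying Assumptions 2.1 and 2.2,

$$\mathbb P(\|\hat\beta-\beta^*\|_2\le r)\ge2/3 .$$

The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $k$ variables in time $2^{ck}$.

### 2.2 Result

**Theorem 2.1.** *Suppose that there are no outliers.*

*(i) Let $\Sigma=I$ and $16\le s\le d/8$. For every estimator, there is a model satisfying Assumption 2.1 under which, with probability at least $1/2$,*

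$$\|\hat\beta-\beta^*\|_2\ge cK^4\sigma\sqrt{s\log(d/s)/n},$$

*where $c>0$ is a numerical constant.*

*(ii) Under rETH, no tractable estimator attains error $K^4\sigma/(60\kappa\sqrt n)$.*

**Remark 2.1.** Part (ii) does not contain the factor $\sqrt{s\log d}$. For $\kappa=1/d$ and large $d$, that factor is at most $\kappa^{-\gamma}$. Since $\gamma$ is arbitrary, the first term of (1.2) cannot hold with $\kappa^{-\alpha}$ in place of $\kappa^{-1}$ for any $\alpha<1$.

### 2.3 Related work

Zhang, Wainwright and Jordan [2] proved that the restricted eigenvalue affects the error of polynomial-time estimators unless $\mathrm{NP}\subset\mathrm{P/poly}$. Their theorem concerns a fixed design, the prediction loss and $s$-sparse outputs. Ours concerns i.i.d. covariates, the $\ell_2$ loss and arbitrary outputs, and it keeps the sparse eigenvalues constant.

Gupte, Vafa and Vaikuntanathan [3] relate the restricted eigenvalue to lattice problems. Kelner et al. [4] give evidence for a quadratic gap in the sample size. Lin, Mirrokni and Woodruff [5] bound the output sparsity of efficient least squares under a small-set expansion hypothesis.

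Our main tool is a subspace that hides one sparse vector and is well spread apart from it. Bhattiprolu [6] proved that the largest $\ell_2/\ell_1$ ratio in a subspace is hard to approximate. We need control of the whole subspace in the presence of the sparse vector.

The construction borrows row and column tests from [7], vanishing polynomials from [8], biclique counting in subexponential reductions from [9], and the use of expansion for sparse recovery from [10]. Signed combinations of local polynomials also appear in hardness proofs for the unique shortest vector problem [11].

## 3 Case of contamination

We first summarize the result. Under Assumptions 2.1 and 2.2, for $n\gtrsim(d/\varepsilon)^2$ and $\varepsilon\le K^{-4}/800$,

$$\text{best error}\asymp K^5\sigma\varepsilon^{3/4},\qquad \text{best tractable error}\asymp\frac{K^5\sigma\varepsilon^{3/4}}{\kappa}, \tag{3.1}$$

where the second lower bound assumes rETH and all hidden constants are numerical.

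### 3.1 Method

The upper bounds use the following estimator. Its first two steps follow the scheme of Pensia, Jog and Loh [12], and its last step is basis pursuit [13]. Denote the observed pairs by $(\mathbf X_i,Y_i)$ and put $\mathbf Z_i=\Sigma^{-1/2}\mathbf X_i$. If $\Sigma$ is singular, we work in its range.

**Algorithm 1** (FIT-AND-DECODE). Let $r=30\lambda K\varepsilon^{3/4}$.

1. WEIGHT: find $w\in[0,1]^n$ with $\sum_iw_i\ge(1-\varepsilon)n$ and $\frac1n\sum_iw_i\mathbf Z_i\mathbf Z_i^\top\preceq(1+K^2\sqrt\varepsilon)I$.
2. FIT: let $\hat\theta$ minimize $\sum_iw_iH(Y_i-\mathbf Z_i^\top\theta)$.
3. DECODE: return a minimizer $\hat\beta$ of $\|\beta\|_1$ subject to $\|\Sigma^{1/2}\beta-\hat\theta\|_2\le r$.

All three steps are convex programs. The *exhaustive version* instead returns any $s$-sparse vector satisfying the constraint in DECODE.

### 3.2 Result

**Theorem 3.1.** *Assume rETH, and let the adversary alter responses only.*

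*(i) If $\varepsilon\le K^{-4}/40$, no tractable estimator attains error $\lambda K\varepsilon^{3/4}/(80\kappa)$.*

*(ii) No tractable estimator attains error $\sigma\varepsilon/(20\kappa)$, even if the models are restricted to $\mathbf x_i\sim N(0,\Sigma)$ with independent noise $\xi_i\sim N(0,\sigma^2)$.*

**Theorem 3.2.** *Suppose that Assumption 2.1 and $\mathrm{RE}(s,1,\kappa)$ hold, $0<\varepsilon\le K^{-4}/800$, and $n\ge C(d/\varepsilon)^2$ for a numerical constant $C$. With probability at least $0.9$, Algorithm 1 satisfies*

$$\|\hat\beta-\beta^*\|_2\le85\,\lambda K\varepsilon^{3/4}/\kappa,$$

*and its exhaustive version has error at most $60\lambda K\varepsilon^{3/4}/\kappa_{(2)}$. Conversely, no estimator attains error $\lambda K\varepsilon^{3/4}/21$, for any $n$.*

Since $\lambda\asymp K^4\sigma$, these theorems give (3.1). The parameters $\kappa$ and $\varepsilon$ may both be constants.

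**Remark 3.1.** Take $K=2$, $\sigma=1$, $\gamma=1/10$, $\kappa=1/d$ and $\varepsilon\asymp d^{-1/5}$, and let $n$ be a large power of $d$. Our hard instances have $\|\beta^*\|_1\le\mathrm{poly}(d)$, so the side conditions of [1, Theorem 3.1] hold. The right side of (1.2) then tends to zero, while our lower bound is of order $d^{17/20}$.

Hence, under rETH, no tractable estimator satisfies (1.2) as stated. Replacing $\kappa_l$ by $\kappa_{(M)}$ does not repair it. The quantity $\kappa_l$ enters [1] through the proof of Lemma C.1, which uses $\|\Sigma^{1/2}v_J\|_2\le\|\Sigma^{1/2}v\|_2$. That inequality can fail for correlated covariates.

**Remark 3.2.** When $K^4\varepsilon\asymp1$, we have $K^5\varepsilon^{3/4}\asymp K^4\sqrt\varepsilon$. In this range, the factor $K^4\sqrt{o/n}$ of (1.2) is optimal even without computational constraints.

**Remark 3.3.** For estimators with $(M-1)s$-sparse outputs, Theorems 2.1(ii) and 3.1 also hold for $\|\Sigma^{1/2}(\hat\beta-\beta^*)\|_2$, after division by $\sqrt{M+2}$. Theorem 3.2 uses a known $\Sigma$ and $n>d$. We do not determine the best tractable error without these two advantages, although our lower bounds apply there too.

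### 3.3 Related work

Brennan and Bresler [14], using a variant of planted clique, and Liu and Novikov [15], using statistical queries, prove lower bounds for robust sparse regression. These apply to sample sizes below about $s^2$ or $s^4$. Theorem 3.1 holds at every polynomial sample size.

Diakonikolas et al. [16] give a statistical query barrier at error $\sigma\varepsilon$ for contaminated responses. In the sparse replacement model, Theorem 3.1(ii) exceeds this level by the unbounded factor $1/\kappa$, and it applies to all polynomial-time algorithms.

Hopkins and Li [17] obtain worst-case hardness of robust mean estimation for resilient distributions from a non-standard variant of small-set expansion. Theorem 3.1 uses rETH and covers Gaussian data. The exponent $3/4$ is known in dense regression [12, 18].

## Appendix A. Key propositions

Call a 3-CNF formula *unique* if it has exactly one satisfying assignment. By [19], randomized algorithms for Unique 3-SAT with time $2^{ck}$ for every $c>0$ would refute rETH. By [20], for every $c>0$, a 3-CNF on $k$ variables can be written in time $2^{ck}\mathrm{poly}(k)$ as a disjunction of at most $2^{ck}$ 3-CNFs on the same variables, each with $O_c(k)$ clauses. Together these give:

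**(U)** Under rETH, no randomized algorithm finds the satisfying assignment of a unique formula with $m$ clauses in time $2^{o(m)}$ with probability at least $1/2$.

The first proposition turns a formula into a design. Asymptotic notation refers to $m\to\infty$, with $\gamma$ and $M$ fixed.

**Proposition A.1.** *Given a unique formula with $m$ clauses, a randomized algorithm running in time $\exp(O(m^{3/4}\log m))$ outputs $d\ge m$, $s$, a rational matrix $\Sigma^{1/2}$ and $b_0\in\mathbb Q^d$. With probability $1-o(1)$, Assumption 2.2 holds and there is $b\in\{0,1\}^d$ with exactly $s$ ones such that:*

*(a) $\|\Sigma^{1/2}(b-b_0)\|_2\le\kappa\sqrt s$;*

*(b) from any $z$ with $\|z-b\|_2\le\sqrt s/4$, the satisfying assignment can be found in time $\exp(O(m^{3/4}\log m))$.*

The second proposition shows that data generated by a sparse vector can be imitated without knowing that vector.

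**Proposition A.2.** *Let $\beta^*$ be $s$-sparse and $\|\Sigma^{1/2}(\beta^*-\beta_0)\|_2\le r_0$. Consider the following cases.*

*(a) There are no outliers, and $r_0=K^4\sigma/(15\sqrt n)$.*

*(b) $\varepsilon\le K^{-4}/40$ and $r_0=\lambda K\varepsilon^{3/4}/20$.*

*(c) $r_0=\sigma\varepsilon/5$.*

*In each case there are a model with coefficient $\beta^*$ satisfying Assumption 2.1 and an adversary altering only responses, with the following property. The observed sample is within total variation distance $1/10$ of a law that can be sampled efficiently from $\Sigma^{1/2}$, $\beta_0$ and the parameters alone. In case (c), the model is the Gaussian one of Theorem 3.1(ii).*

## Appendix B. Auxiliary lemmas

Let $m$ be large, and set

$$a=\lceil8\sqrt m\rceil,\qquad h=\lceil20\sqrt a\rceil,\qquad t=\lceil4a/h\rceil,\qquad N=a^{5t}.$$

Thus $th\ge4a$ and $2\le t\le\sqrt a/5+1$. Take a prime $q\in[a,2a]$ and put $E=\{0,\dots,a-1\}\subset\mathbb F_q$.

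**Lemma B.1.** *A unique formula with $m$ clauses can be converted in polynomial time into a system over $\mathbb F_q$ with unknowns $f_\ell(r,c)$, where $\ell\in\{1,2,3\}$ and $r,c\in E$. Each row $r$, and each column $c$, has $3a$ equations of degree at most three in its own $3a$ unknowns. The system has exactly one solution, from which the assignment can be read.*

*Proof.* Pad every clause to three literals by repetition. Give each occurrence its own variable, and tie the copies of each original variable by a cycle of implications, padded in the same way. The new formula is unique. It has at most $3m$ variables, each in at most five positions.

Assign at most $\lceil3m/a\rceil$ variables to each column, and place the clauses one at a time. A clause whose variables belong to columns $c_1,c_2,c_3$ occupies the entries $f_\ell(r,c_\ell)$, $\ell=1,2,3$, of a row $r$ in which all three are free. At most $15\lceil3m/a\rceil<a$ rows are blocked, so such a row exists.

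Each row holds at most $a$ clauses. Write each as a cubic equation, and add equations $0=0$ to reach $3a$. In each column, write one equation per entry:

- an unused entry equals zero;
- the first entry of a variable satisfies $f^2=f$;
- every other entry of that variable equals the first.

The solutions correspond bijectively to the satisfying assignments. ∎

Let $\mathcal G$ consist of the tuples $G=(F_1,F_2,F_3,Q,Q')$ over $\mathbb F_q[X,Y]$ in which each $F_\ell$ has degree less than $a$ in each variable, and $Q,Q'$ have degree less than $3a$ in each variable.

For $0\le k<3a$, interpolate the coefficients of the $k$-th row equation over $r\in E$. This gives $\Phi_k(X;\cdot)$, of degree less than $a$ in $X$. Let $Q_k(X)$ be the coefficient of $Y^k$ in $Q$. The *row identities* are

$$\Phi_k\big(X;(F_\ell(X,c))_{\ell\le3,\,c\in E}\big)=Q_k(X)\prod_{r\in E}(X-r),\qquad0\le k<3a. \tag{B.1}$$

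Both sides have degree less than $4a$. The *column identities* are defined symmetrically, using $Y$ and $Q'$.

**Lemma B.2.** *Exactly one $G^*\in\mathcal G$ satisfies all row and column identities.*

*Proof.* Evaluating the identities on $E$ shows that the values $F_\ell(r,c)$ solve the system of Lemma B.1. This determines the $F_\ell$ by interpolation, and then $Q,Q'$ by division. Conversely, for these $F_\ell$, the left side of (B.1) vanishes on $E$, so the quotient exists and has degree less than $3a$. The same holds for columns. ∎

Choose $P_1,\dots,P_N$ independently and uniformly among the monic irreducible polynomials of degree $h$ over $\mathbb F_q$. There are at least $q^h/(2h)$ of these. A non-zero polynomial of degree less than $3a$ is divisible by fewer than $t$ of them.

**Lemma B.3.** *With probability $1-o(1)$, the $P_j$ are distinct and the following holds. For every set of $w\ge2$ polynomials of degree less than $3a$, there are fewer than $2tw$ indices $j$ such that two members are congruent modulo $P_j$.*

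*Proof.* We have $N^3\le a^{3\sqrt a+15}$ and $q^{h/2}\ge a^{10\sqrt a}$, so $2thN^3\le q^{h/2}$. Distinctness follows from a union bound.

The second claim is trivial for $w\ge N$. For a fixed set with $w<N$, each index produces a congruence independently, with probability at most $2thN^2q^{-h}$. The probability of $2tw$ such indices is at most

$$(2thN^3q^{-h})^{2tw}\le q^{-htw}\le q^{-4aw}.$$

There are at most $q^{3aw}$ sets, and $\sum_{w\ge2}q^{-aw}=o(1)$. ∎

From now on, we assume this event.

## Appendix C. Preparation of proof of Proposition A.1

A *left label at position $i$* is a 5-tuple over $(\mathbb F_q[X]/(P_i(X)))[Y]$ that obeys the $Y$-degree bounds of $\mathcal G$ and satisfies the row identities modulo $P_i(X)$. A *right label at position $j$* is defined symmetrically, using $P_j(Y)$ and the column identities. The total number $p$ of labels satisfies

$$2N\le p\le2Nq^{9ah}=\exp(O(m^{3/4}\log m)).$$

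Let $S$ be the set of the $2N$ labels obtained by reducing $G^*$.

A *check* is a triple $(i,j,\omega)$, where $\omega$ is a 5-tuple of residues modulo $(P_i(X),P_j(Y))$. A left label at $i$, or a right label at $j$, *touches* this check if it reduces to $\omega$. Every label touches exactly $N$ checks.

Let $V\subset\mathbb R^p$ consist of the vectors $v$ such that, at every check, the sum of $v_\tau$ over the left labels touching it equals the sum over the right labels touching it. Then $\mathbf 1_S\in V$. We record two facts.

**(F1)** Two distinct labels touch fewer than $t$ common checks. For two left labels at the same position, represent their difference with $X$-degree less than $h$. Some coefficient is a non-zero polynomial in $Y$ of degree less than $3a$, and it is divisible by $P_j(Y)$ for each common check. Right labels are symmetric. Every other pair has at most one common check.

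**(F2)** A label outside $S$ touches fewer than $t$ checks that are touched by $S$. Each such check is touched by the member of $S$ on the same side and at the same position, so (F1) applies.

**Lemma C.1.** *Take $t$ left labels at distinct positions and $t$ right labels at distinct positions. If every left-right pair touches a common check, then all these labels belong to $S$.*

*Proof.* By the Chinese remainder theorem, the left labels are the residues of a tuple $G$ with $X$-degrees less than $th$ and with the $Y$-degree bounds of $\mathcal G$. The right labels similarly give a tuple $G'$.

The two tuples agree modulo $(P_i(X),P_j(Y))$ for all $t^2$ pairs. On polynomials with both degrees less than $th$, this reduction is the tensor product of two Chinese remainder isomorphisms. Hence $G=G'$, and so $G\in\mathcal G$.

Each identity has degree less than $4a\le th$ and holds modulo $t$ distinct irreducible polynomials of degree $h$. It therefore holds exactly. Lemma B.2 gives $G=G^*$. ∎

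For a set $T$ of labels, let $\mathrm{sh}(T)$ count the pairs $(\tau,C)$ such that $\tau\in T$ touches the check $C$ and another member of $T$ also touches $C$.

**Lemma C.2.** *If $T\cap S=\emptyset$, then $\mathrm{sh}(T)\le50t|T|^{2-1/t}$.*

*Proof.* **Step 1: one position.** Regard a left label at $i$ as a tuple of $5h$ polynomials in $Y$.

Given $w\ge1$ distinct tuples, there is a set $\mathcal P$ of at most $2w-2$ polynomials such that any two tuples have, in some coordinate, distinct entries that both lie in $\mathcal P$. To see this, split the tuples by a non-constant coordinate into $g\ge2$ classes of sizes $w_1,\dots,w_g$. Take the $g$ values of that coordinate and apply induction within each class. This uses at most $g+\sum_k(2w_k-2)\le2w-2$ polynomials.

By Lemma B.3 applied to $\mathcal P$, among any $w$ labels at $i$, common checks occur for at most $4tw$ indices $j$.

Now let $U$ be a non-empty set of labels at $i$. Let $n_j$ count its members that share their $j$-th check with another member. They contain at least $n_j/3$ disjoint pairs sharing a check. Keep each member of $U$ independently with probability $|U|^{-1/2}$. One of these pairs survives with probability at least

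$$1-e^{-n_j/(3|U|)}\ge n_j/(6|U|).$$

Taking expectations in the bound $4tw$ gives $\sum_jn_j\le24t|U|^{3/2}$. The same holds for right labels. Summing over positions, at most $24t|T|^{3/2}$ pairs $(\tau,C)$ have a second member of $T$ touching $C$ from the same side.

**Step 2: opposite sides.** Consider the remaining pairs $(\tau,C)$. Those for which at least two members of $T$ touch $C$ from the other side are no more numerous than the pairs of Step 1.

For all others, $C$ is touched by exactly one left and one right member of $T$. Join these two by an edge. Each vertex has at most one neighbor at each opposite position. A complete bipartite subgraph with $t$ vertices on each side would therefore have distinct positions, which Lemma C.1 excludes.

By the Kővári–Sós–Turán theorem [21], a graph on $|T|$ vertices without such a subgraph has at most

$$\tfrac12(t-1)^{1/t}|T|^{2-1/t}+\tfrac12(t-1)|T|\le t|T|^{2-1/t}$$

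edges. Thus $\mathrm{sh}(T)\le48t|T|^{3/2}+2t|T|^{2-1/t}$, and $t\ge2$ completes the proof. ∎

**Lemma C.3.** *Every $v\in V$ satisfies $\min_{\theta\in\mathbb R}\|v-\theta\mathbf 1_S\|_2^2\le2\|v\|_1^2/(aN)$.*

*Proof.* Assume $\|v\|_1=1$. At each check touched by $\tau$, the other labels carry absolute mass at least $|v_\tau|$. Summing over these $N$ checks and using (F1),

$$\|v\|_\infty\le t/N. \tag{C.1}$$

*Coordinates in $S$.* Denote them by $v_i$ on the left and $v'_j$ on the right. The checks touched by $S$, together with (F2), give $\sum_{i,j}|v_i-v'_j|\le t$. By (C.1),

$$\sum_{i,j}(v_i-v'_j)^2\le2t^2/N.$$

The Laplacian of the complete bipartite graph with $N$ vertices on each side has spectral gap $N$. Hence $\|v_S-\theta\mathbf 1_S\|_2^2\le2t^2/N^2$, where $\theta$ is the mean of $v$ on $S$.

*Coordinates outside $S$.* Put $\Lambda=aN$ and $T_0=\{\tau\notin S:|v_\tau|\ge1/\Lambda\}$. Form a random set $T\supset T_0$ by including each $\tau\notin S$ independently with probability $\min\{1,\Lambda|v_\tau|\}$. Then $\mathbb E|T|^2\le2\Lambda^2$.

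By (F2), each $\tau\in T_0$ touches at least $N/2$ checks that $S$ does not touch. At such a check, the other labels carry mass at least $1/\Lambda$. One of them therefore lies in $T$ with probability at least $1-e^{-1}\ge1/2$. Lemma C.2, Jensen's inequality and $N^{1/t}=a^5$ give

$$N|T_0|/4\le\mathbb E\,\mathrm{sh}(T)\le100t\Lambda^{2-1/t}\le100tN^2/a^3 .$$

By (C.1), $\|v_{T_0}\|_2^2\le400t^3/(a^3N)$. The coordinates outside $S\cup T_0$ contribute at most $1/\Lambda$.

The three contributions sum to at most $(2t^2/N+400t^3/a^3+1/a)/N$. This is at most $2/(aN)$ for large $m$. ∎

## Appendix D. Proof of Proposition A.1

**Step 1: the design.** Set $R=p^4$, $s=2NR$ and $d=p^{\lceil5/\gamma\rceil}$. Associate disjoint groups of $R$ coordinates of $\mathbb R^d$ with the labels. For $u\in\mathbb R^p$, let $\bar u\in\mathbb R^d$ equal $u_\tau$ on the group of $\tau$ and zero outside the groups. Put $b=\overline{\mathbf 1_S}$.

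Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto

$$\{\bar u:u\in\mathbb R^p\}\qquad\text{and}\qquad\Big\{\bar u:u\in V,\ \sum_\tau u_\tau=0\Big\},$$

respectively. Define

$$\Sigma^{1/2}=(1-p^{-2})(I-\Pi_0)+p(\Pi_0-\Pi_1)+\kappa\Pi_1 .$$

This rational matrix is computable in time $\mathrm{poly}(d)$. We have $\kappa^2I\preceq\Sigma\preceq p^2I\preceq d^\gamma I$ and $s\le p^5\le d^\gamma$. Moreover, $\Sigma_{jj}\le(1-p^{-2})^2+p^2/R\le1$.

**Step 2: sparse eigenvalues.** Let $v$ be a $js$-sparse unit vector with $j\le M$. We may assume $v^\top\Sigma v\le1$. Then $e=(\Pi_0-\Pi_1)v$ satisfies

$$\|e\|_2\le1/p,\qquad\|e\|_1\le\sqrt{pR}/p=o(\sqrt s).$$

Since $\Pi_0$ does not increase the $\ell_1$ norm, $\|\Pi_1v\|_1\le\|v\|_1+\|e\|_1=O(\sqrt s)$. After rescaling, Lemma C.3 shows that $\Pi_1v$ is within distance $2\|\Pi_1v\|_1/\sqrt{as}=o(1)$ of the line spanned by $b$. The same is then true of $\Pi_0v=\Pi_1v+e$.

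Put $\theta=\langle v,b\rangle/s$, so that $\theta b$ is the projection of both $v$ and $\Pi_0v$ onto that line. Then

$$D:=\|v-\theta b\|_2^2=1-\theta^2s=\|(I-\Pi_0)v\|_2^2+o(1).$$

The sum of $v$ over all groups equals the sum of the entries of $e$, which is $o(\sqrt s)$. Its sum over the support of $b$ is $\theta s$. Hence $v$ has $\ell_1$ mass at least $|\theta|s-o(\sqrt s)$ outside that support, on at most $js$ coordinates. By the Cauchy–Schwarz inequality,

$$D\ge\theta^2s/j-o(1)=(1-D)/j-o(1).$$

Therefore $v^\top\Sigma v\ge D-o(1)\ge1/(j+1)-o(1)$, and Assumption 2.2 holds.

**Step 3: claim (a).** By linear algebra, find any $u\in V$ with $\sum_\tau u_\tau=2N$. Output $b_0=(I-\Pi_1)\bar u$. Since $\bar u-b$ lies in the range of $\Pi_1$, we have $b-b_0=\Pi_1b$. Thus

$$\|\Sigma^{1/2}(b-b_0)\|_2=\kappa\|\Pi_1b\|_2\le\kappa\sqrt s.$$

**Step 4: claim (b).** Average $z$ over each group to obtain $u\in\mathbb R^p$ with $\|u-\mathbf 1_S\|_2^2\le N/8$. At each left position, select a label with the largest $u_\tau$. Each wrong selection contributes at least $1/2$ to this squared distance. At least $3N/4\ge t$ selections are therefore correct.

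Try all $t$-subsets of positions. There are at most $N^t=\exp(O(a\log a))$ of them. For each, apply the Chinese remainder theorem, read off an assignment and test it. A subset of correct selections gives $G^*$. ∎

## Appendix E. Proof of Proposition A.2

In all cases we take $\mathbf x=\rho\Sigma^{1/2}g$, where $g\sim N(0,I)$ and $\rho$ is an independent scalar with $\mathbb E\rho^2=1$. The kurtosis condition is then $3\mathbb E\rho^4\le K^4$. Write $\Sigma^{1/2}(\beta^*-\beta_0)=\Delta e$, where $\|e\|_2=1$ and $0\le\Delta\le r_0$.

**Case (a).** Put $\nu=3/K^4$. With probability $\nu$, let $\rho=\nu^{-1/2}$ and $\xi\sim N(0,\sigma^2/\nu^2)$, independently of $g$. Otherwise let $\rho=\xi=0$.

Then $3\mathbb E\rho^4=K^4$, $\mathbb E|\xi|\le\sigma$, and $\xi$ is symmetric given $\mathbf x$. Hence Assumption 2.1 holds. The Kullback–Leibler divergence between the samples generated by two coefficients $\beta$ and $\beta'$ is

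$$n\nu^2\|\Sigma^{1/2}(\beta-\beta')\|_2^2/(2\sigma^2). \tag{E.1}$$

For $\beta^*$ and $\beta_0$, this is at most $1/50$. By Pinsker's inequality, the sample generated by $\beta_0$ is within total variation distance $1/10$.

**Case (b).** Put $\nu=6/K^4$ and $\varepsilon_0=\varepsilon/10$, so that $\varepsilon_0/\nu\le1/2400$. Define $\rho_1,\rho_2>0$ by

$$\rho_2=(\nu\varepsilon_0)^{-1/4},\qquad\nu\rho_1^2+\varepsilon_0\rho_2^2=1.$$

Let $\zeta=\langle g,e\rangle$. Independently of $g$, choose one of three types:

| Type | Probability | $\rho$ | $\xi$ |
|---|---|---|---|
| 0 | $1-\nu-\varepsilon_0$ | $0$ | $0$ |
| 1 | $\nu$ | $\rho_1$ | $-\rho_1\Delta\zeta$ |
| 2 | $\varepsilon_0$ | $\rho_2$ | $\ell\,\mathrm{sgn}(\zeta)$ |

The number $\ell\in[0,\lambda]$ is chosen below. We verify Assumption 2.1.

First, $\mathbb E\rho^2=1$ and $3\mathbb E\rho^4\le6/\nu=K^4$.

Second, we have

$$\Delta\le r_0\le\tfrac12\lambda\varepsilon_0^{3/4}\nu^{-1/4}=\tfrac12\lambda\varepsilon_0\rho_2. \tag{E.2}$$

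Since $\lambda\nu\le216\sigma$, it follows that

$$\mathbb E|\xi|\le\Delta\sqrt\nu+\lambda\varepsilon_0\le\tfrac32\lambda\nu(\varepsilon_0/\nu)^{3/4}\le324\cdot2400^{-3/4}\sigma\le\sigma .$$

Third, $\xi$ depends on $g$ only through $\zeta$. Hence

$$\mathbb E\,\psi(\xi)\mathbf x=(\varepsilon_0\rho_2\ell\,\mathbb E|\zeta|-B)\,\Sigma^{1/2}e,\qquad B=\nu\,\mathbb E[\psi(\rho_1\Delta\zeta)\rho_1\zeta]\in[0,\Delta].$$

By (E.2) and $\mathbb E|\zeta|\ge1/2$, some $\ell\in[0,\lambda]$ makes this vector zero.

Samples of types 0 and 1 already satisfy $y=\mathbf x^\top\beta_0$. By Markov's inequality, with probability at least $9/10$ there are at most $\varepsilon n$ samples of type 2. On that event, the adversary replaces their responses by $\mathbf x^\top\beta_0$. Otherwise it does nothing. The observed sample is therefore within distance $1/10$ of $n$ independent copies of $(\mathbf x,\mathbf x^\top\beta_0)$. The law of $\mathbf x$ does not depend on $\beta^*$.

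**Case (c).** Take $\rho=1$ and independent $\xi\sim N(0,\sigma^2)$. Given $\mathbf x$, couple $N(\mathbf x^\top\beta^*,\sigma^2)$ and $N(\mathbf x^\top\beta_0,\sigma^2)$ maximally. The two responses differ with probability at most

$$\mathbb E|\mathbf x^\top(\beta^*-\beta_0)|/(2\sigma)\le\varepsilon/10.$$

The adversary substitutes the second responses whenever at most $\varepsilon n$ of them differ. By Markov's inequality, this has probability at least $9/10$. ∎

## Appendix F. Proofs of Theorems 2.1, 3.1 and 3.2

### F.1 Proofs of Theorems 2.1(ii) and 3.1

In each statement, the error equals $r_0/(4\kappa)$, with $r_0$ from the corresponding case of Proposition A.2. Suppose that a tractable estimator attains it.

Given a unique formula, apply Proposition A.1 and put

$$\beta^*=\frac{r_0}{\kappa\sqrt s}\,b,\qquad\beta_0=\frac{r_0}{\kappa\sqrt s}\,b_0 .$$

We can compute $\beta_0$, and $\|\Sigma^{1/2}(\beta^*-\beta_0)\|_2\le r_0$. Sample from the law in Proposition A.2. Generating the rounded Gaussian data takes polynomial time and adds only $o(1)$ to the total variation distance.

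On this sample, the estimator returns $\hat\beta$ with $\|\hat\beta-\beta^*\|_2\le r_0/(4\kappa)$ with probability at least $2/3-1/10-o(1)>1/2$. In that case, $z=\kappa\sqrt s\,\hat\beta/r_0$ satisfies $\|z-b\|_2\le\sqrt s/4$, and Proposition A.1(b) yields the satisfying assignment.

The total time is $\exp(O(m^{3/4}\log m))=2^{o(m)}$, which contradicts (U). ∎

### F.2 Proof of Theorem 2.1(i)

By the sparse Varshamov–Gilbert lemma [22], for $s\le d/8$ there is a set $\mathcal M\subset\{0,1\}^d$ of vectors with $s$ ones, pairwise Hamming distances at least $s/2$, and

$$\log|\mathcal M|\ge\frac s8\log\Big(1+\frac d{2s}\Big).$$

For $s\ge16$, this exceeds $4\log2$.

Use the model of Case (a) in Appendix E, with coefficients in $\alpha\mathcal M$ and $\alpha^2=\sigma^2\log|\mathcal M|/(4n\nu^2s)$. By (E.1), all pairwise divergences are at most $\frac14\log|\mathcal M|$. By Fano's inequality, for some coefficient the error is at least $\frac12\alpha\sqrt{s/2}$ with probability at least $1/2$. Substituting $\nu=3/K^4$ proves the claim. ∎

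### F.3 Proof of Theorem 3.2

Put $\mathbf z_i=\Sigma^{-1/2}\mathbf x_i$, $\theta^*=\Sigma^{1/2}\beta^*$, $\eta=K^2\sqrt\varepsilon$ and $T=K^2/\sqrt\varepsilon$. For a unit vector $v$, write $\zeta_i=\langle\mathbf z_i,v\rangle$. Let $\mathbb E_n$ denote the average over the clean sample.

**Concentration.** With probability at least $0.9$, for all unit vectors $v$,

$$|\mathbb E_n\zeta^2-1|\le\eta,\qquad|(\mathbb E_n-\mathbb E)\min\{\zeta^2,T\}|\le\eta,$$

$$|(\mathbb E_n-\mathbb E)[H(\xi-r\zeta)-H(\xi)]|\le\lambda r\varepsilon .$$

Indeed, the first supremum has expectation at most $K^2d/\sqrt n$, by the Frobenius norm bound. By symmetrization and contraction, the other two have expectations at most $8\sqrt{Td/n}$ and $4\lambda r\sqrt{d/n}$. Markov's inequality and $n\ge C(d/\varepsilon)^2$ give the claim.

**WEIGHT.** The indicator of the unaltered samples is feasible. Let $w$ be any feasible vector, and let $\mathcal O$ be the set of outliers. Put $u_i=1$ on $\mathcal O$ and $u_i=1-w_i$ elsewhere. Then $\mathbb E_nu\le2\varepsilon$, and

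$$\mathbb E_nu\zeta^2\le2\varepsilon T+\mathbb E_n(\zeta^2-T)_+\le2\eta+K^4/T+2\eta=5\eta.$$

The constraint in WEIGHT now gives

$$\frac1n\sum_{i\in\mathcal O}w_i\langle\mathbf Z_i,v\rangle^2\le1+\eta-\mathbb E_n(1-u)\zeta^2\le7\eta.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E_nu|\zeta|+\frac1n\sum_{i\in\mathcal O}w_i|\langle\mathbf Z_i,v\rangle|\le(\sqrt{10}+\sqrt7)\sqrt{\varepsilon\eta}\le6K\varepsilon^{3/4}. \tag{F.1}$$

**FIT.** By Assumption 2.1(3) and the convexity of $H$,

$$\begin{aligned}\mathbb E[H(\xi-r\zeta)-H(\xi)]&\ge\frac{r^2}2\,\mathbb E\,\zeta^2\mathbf 1\{|\xi|\le\lambda/2,\ r|\zeta|\le\lambda/2\}\\&\ge\frac{r^2}2\left(1-K^2\sqrt{\frac{2\sigma}\lambda}-\frac{4r^2K^4}{\lambda^2}\right)\ge\frac{r^2}4 .\end{aligned}$$

The last step uses $\lambda\ge18K^4\sigma$ and $K^4\varepsilon\le1/800$.

Since $H$ is $\lambda$-Lipschitz, (F.1) shows that the objective of FIT, divided by $n$, is larger at $\theta^*+rv$ than at $\theta^*$ by at least

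$$r^2/4-7\lambda K\varepsilon^{3/4}r>0.$$

This holds for every unit vector $v$, so convexity gives $\|\hat\theta-\theta^*\|_2\le r$.

**DECODE.** The vector $\beta^*$ is feasible, so $f=\hat\beta-\beta^*$ satisfies $\|\Sigma^{1/2}f\|_2\le2r$. In the exhaustive version, $f$ is $2s$-sparse, and hence $\|f\|_2\le2r/\kappa_{(2)}$.

In Algorithm 1, the inequality $\|\hat\beta\|_1\le\|\beta^*\|_1$ implies $\|f_{J^c}\|_1\le\|f_J\|_1$, where $J$ indexes the $s$ largest absolute entries of $f$. Hence $\|f_J\|_2\le2r/\kappa$ and

$$\|f_{J^c}\|_2^2\le\|f_{J^c}\|_1\|f_J\|_1/s\le\|f_J\|_2^2.$$

Therefore $\|f\|_2\le2\sqrt2\,r/\kappa\le85\lambda K\varepsilon^{3/4}/\kappa$.

**Converse.** Apply Proposition A.2(b) with $\Sigma=I$, $\beta_0=0$ and $\beta^*=\pm r_0e_1$. Both observed samples are within distance $1/10$ of the same law. An estimator attaining an error smaller than $r_0$ would, under that law, fall in each of two disjoint balls with probability at least $2/3-1/10>1/2$. This is impossible. ∎
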